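# John Ellipsoids in Nearly Linear Time via Sketched Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a $(1+\varepsilon)$-approximate John ellipsoid of a symmetric polytope with $n$ constraints in $d$ dimensions can be computed in time $\tilde O(nd+n\varepsilon^{-2.01}+\mathrm{poly}(d/\varepsilon))$. This removes the factor $\varepsilon^{-1}$ from the leading term $\tilde O(\varepsilon^{-1}nd)$ of Woodruff and Yasuda [WY24], and answers their question about nearly linear time for tall dense inputs. For a constant factor approximation of the largest inscribed volume, the leading term drops from $nd^2$ to $nd^{1.01}$. The algorithm follows a short path of quadratic forms and tracks all $n$ constraints along it, using sketches that are computed before the path is known.

## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d$ and nonzero rows $a_1,\dots,a_n$, and let $P=\{x:\|Ax\|_\infty\le1\}$. The *John ellipsoid* of $P$ is the ellipsoid of largest volume inside $P$. For weights $w\in\mathbb R^n_{\ge0}$, write $Q(w)=\sum_iw_ia_ia_i^\top$. The standard approximate version of the problem [CCLY19] asks for weights with

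$$\|w\|_1=d,\qquad a_i^\top Q(w)^{-1}a_i\le1+\varepsilon\quad\text{for all }i\in[n].\tag{1}$$

The ellipsoid $E=\{x:x^\top Q(w)x\le1\}$ then satisfies

$$(1+\varepsilon)^{-1/2}E\subseteq P\subseteq\sqrt d\,E,\tag{2}$$

by Cauchy–Schwarz on the left and by $\|w\|_1=d$ on the right.

Condition (1) also controls volume. If $\{x:x^\top M^{-1}x\le1\}\subseteq P$, then $\operatorname{tr}(Q(w)M)\le d$, so $\det(Q(w)M)\le1$. Thus $E$ has at least the volume of the John ellipsoid. Taking $\varepsilon=\xi/d$ with $\xi\in(0,1)$ therefore gives an inscribed ellipsoid whose volume is optimal up to a factor $1+\xi$.

Such ellipsoids are used to round convex bodies for optimization and sampling. The weights in (1) are also the approximate D-optimal and G-optimal designs of statistics. See [Tod16] for these applications and the classical algorithms.

### 1.1 John ellipsoids via repeated passes

The *leverage scores* of the reweighted rows $\sqrt{w_i}\,a_i$ are the numbers $w_ia_i^\top Q(w)^{-1}a_i$. Cohen, Cousins, Lee and Yang [CCLY19] obtain (1) by replacing $w$ with these scores $O(\varepsilon^{-1}\log(n/d))$ times and averaging. Subsequent work made the iterations cheaper [CLSYZ25, WY24]. For tall dense matrices, the best bound we know is the main theorem of [WY24], which achieves (2) in time

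$$\tilde O\big(\varepsilon^{-1}nd+n\,\mathrm{poly}(\varepsilon^{-1})+n^{0.1}d^{\omega+1}\varepsilon^{-3}\big),$$

where $\omega$ is the exponent of matrix multiplication. That paper asks whether $\tilde O(nd)+\tilde O(n)\,\mathrm{poly}(\varepsilon^{-1})$ is possible.

Other methods improve the dependence on $\varepsilon$ at a different cost. Classical interior point methods take $\tilde O(n^{3.5})$ time [Ans02]. Li, Yu, Jiang, Gao and Han [LYJGH26] use $C(A)+O(d^2\log\log(1/\varepsilon))$ exact leverage score computations on nondegenerate instances, where $C(A)$ depends on the conditioning of the instance.

### 1.2 Our results

We show that, for tall inputs, the term $nd$ needs no polynomial factor in $1/\varepsilon$. Throughout, let

$$s=\big\lceil\min\{d,\varepsilon^{-2}\}+\sqrt{d/\varepsilon}\,\big\rceil .$$

**Theorem 1.1.** For every constant $\gamma\in(0,1]$ there is a constant $C$ with the following property. Given $A$ and $\varepsilon\in(0,1)$, Algorithm 2 runs in time

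$$\tilde O\big(nd+ns^{1+\gamma}+(d/\varepsilon)^C\big)$$

and returns weights satisfying (1), and hence (2), with probability at least $1-1/\mathrm{poly}(n)$.

Since $(d/\varepsilon)^{2/3}\le d+\varepsilon^{-2}$, the choice $\gamma=0.005$ gives the bound in the abstract. When $n$ exceeds a suitable polynomial in $d$, there are two notable consequences:

- For all $\varepsilon\ge d^{-0.49}$, the time is $\tilde O(nd)$, which is the cost of reading the input up to logarithmic factors.
- For all $\varepsilon\ge1/d$, the time is $\tilde O(nd^{1+\gamma})$.

**Table 1.** Running times for tall dense matrices. Logarithmic factors and terms sublinear in $n$ are omitted.

| | Running time | Guarantee |
|---|---|---|
| [CCLY19] | $\varepsilon^{-1}nd^{\omega-1}$ | (2) |
| [CCLY19, CLSYZ25] | $\varepsilon^{-2}nd$ | (2) |
| [WY24] | $\varepsilon^{-1}nd+n\,\mathrm{poly}(\varepsilon^{-1})$ | (2) |
| **Theorem 1.1** | $nd+n\varepsilon^{-2.01}$ | (1) and (2) |
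| [WY24], first term alone | $\xi^{-1}nd^2$ | volume within $1+\xi$ |
| **Theorem 1.1** | $n(d/\sqrt\xi)^{1.01}$ | volume within $1+\xi$ |

The gain is in the dependence on $\varepsilon$. For constant $\varepsilon$, the bound of [WY24] has fewer logarithmic factors, and its additive term is smaller than ours. Our constant $C$ is large, but only because of the multiplication routine. The same algorithm has the following explicit bound.

**Theorem 1.2.** Suppose that $k\times k$ matrices can be multiplied in time $O(k^\omega)$, where $2\le\omega\le3$, and that $A$ can be multiplied by a $d\times s$ matrix in time $T_s\ge n(d+s)$. Then Algorithm 2 can be implemented in time

$$\tilde O\big(T_s+nd^{\omega-2}\sqrt{d/\varepsilon}+d^{\omega+3/2}\varepsilon^{-7/2}\big).$$

With schoolbook multiplication, this approximates the volume within $1+\xi$ in time $\tilde O(nd^2\xi^{-1/2}+d^8\xi^{-7/2})$. So for the volume guarantee, we improve the leading term of [WY24] without any fast matrix multiplication.

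Recent results give $\omega=9/4+\gamma$ for every $\gamma>0$, and multiply a $d^2\times d$ matrix by a $d\times d^{2/3}$ matrix in time $O(d^{3+\gamma})$ [Ope26, Uzn26, ABZ26]. With these, Theorem 1.2 gives time $\tilde O(d^\gamma(nd+d^{15/4}\varepsilon^{-7/2}))$ for all $\varepsilon\ge d^{-1/3}$. This is $\tilde O(nd^{1+\gamma})$ already for $n\ge d^4$. Neither theorem depends on these recent results.

#### 1.2.1 Wide sketches via tall matrix multiplication

The algorithm of [WY24] uses Coppersmith's method [Cop82] to multiply $A$ by a thin matrix in nearly linear time. Our sketches have more than $\sqrt d$ columns, which is outside the range of that method. We compensate by using the height of $A$.

**Theorem 1.3.** For every constant $\gamma\in(0,1]$ there is a constant $C$ such that, for $r\ge2$, any $n\times d$ matrix and $d\times r$ matrix can be multiplied in time $O((n+r^C)(d+r^{1+\gamma})\log^3r)$. This requires a randomized setup that depends only on $r$, takes time $O(r^C\log(1/\delta))$, and succeeds with probability $1-\delta$.

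The benefit of tall shapes goes back to Lotti and Romani [LR83], and the exponents in Theorem 1.3 also follow from [Uzn26, ABZ26]. Because we need polylogarithmic overhead, Section 2.1 gives a direct proof from an identity of Coppersmith and Winograd [CW90].

#### 1.2.2 Tracking constraints via two-sided sketches

Our next tool evaluates a slowly changing quadratic form on all rows, with amortized cost per step far below $nd$. It applies to vectors satisfying

$$\|c_i\|_2\le1\ \text{ for all }i,\qquad\sum_ic_ic_i^\top\preceq\frac ndI.\tag{3}$$

**Theorem 1.4.** Let $c_i=\kappa_iR^\top a_i$ satisfy (3), for given scalars $\kappa_i$ and a given $d\times d$ matrix $R$. Let $K$ be given. Symmetric matrices $Z_0=0,Z_1,\dots,Z_K$ with $\|Z_k-Z_{k-1}\|_F\le3$ arrive one at a time, and may depend on earlier answers. There is a data structure that, with probability $1-K\delta$, reports after each arrival all values $c_i^\top Z_kc_i$ with additive error at most $1$. Its work consists of:

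- (A) one product of $A$ with a $d\times\tilde O(K)$ matrix;
- (B) for each $k$, $\tilde O(1)$ products of an $n'\times d'$ matrix with a $d'\times d'$ matrix, where $d'=O(d)$ and $n'd'=O(nh_k)$, for numbers $h_k$ with $\sum_kh_k=\tilde O(K)$;
- (C) $\tilde O(K(n+d^\omega))$ further operations.

We sketch increments at dyadic time scales, an idea used in fast linear programming [BLSS20] and in the matrix–vector maintenance of Carmon, Jambulapati, Jin and Sidford [CJJS24]. Applied to the lifted vectors $c_i\otimes c_i$, the latter would cost $\tilde O(nd^2+nK^2)$. We instead sketch the two sides of $c_i^\top Hc_i$ separately, so that $r$ columns supply $r^2$ measurements of $H$. A similar square root saving appears in Raz's protocol for the vector-in-subspace problem [Raz99]. The sketch is inaccurate on some rows, but (3) ensures that there are few enough of them to treat exactly.

#### 1.2.3 John ellipsoids via a short path

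It remains to design an optimization method that meets the hypotheses of Theorem 1.4. Ours has $\tilde O(1)$ phases. A phase starts with weights of total mass at most $(1+\eta)d$. It withdraws a small fraction of them and reinvests it according to an exponential penalty. Three properties make this efficient.

- Most of the old weight stays in place. The inverse quadratic form therefore at most doubles, and one coordinate system serves the entire phase.
- Each constraint is scaled by its slack at the start of the phase. An invariant on the slacks then gives (3).
- The minimizers trace a path of Frobenius length $O(\sqrt{\eta d})$, and the penalties change by only a constant factor over distance $\tilde\Theta(\eta)$. Hence $K=\tilde O(\sqrt{d/\eta})$ steps suffice.

At each step we sample rows using rough estimates of their weights, and compute accurately only on the sample. This idea is central to [WY24]. For exponential penalties it also appears in [CJJS21, CJJS24].

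### 1.3 Notation

We write $\preceq$ for the Löwner order and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. The notation $\tilde O$ hides powers of $\log(2n/\varepsilon)$. Real arithmetic, square roots, exponentials, logarithms, and uniform or Gaussian samples have unit cost.

Each randomized step is run with failure probability $\delta$, a sufficiently high constant power of $\varepsilon/2n$. We analyze each step conditioned on the success of the earlier ones and finish with a union bound. A run that exceeds its time bound is stopped.

## 2 Fast algorithms

### 2.1 Multiplying tall matrices

Let $q\ge5$ be a sufficiently large integer depending on $\gamma$, and set

$$m=\lceil\log_qr\rceil,\qquad\ell=\lceil(1+\gamma)m\rceil\le2m,\qquad L=(q+2)m.$$

A *pattern* is an ordered pair $(U,V)$ of disjoint $m$-subsets of $[L]$. Draw $J=2^{m+1}\binom Lm$ independent uniform pairs $(U_j,W_j)$ of disjoint subsets of $[L]$ with $|U_j|=m$ and $|W_j|=\ell$. An index $j$ *fits* $(U,V)$ if $U_j=U$ and $W_j\cap V=\emptyset$. It *serves* $(U,V)$ if, in addition,

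$$|(V\cup W_j)\cap(U_{j'}\cup W_{j'})|<\ell\qquad\text{for all }j'\ne j.$$

**Lemma 2.1.** With probability at least $1/5$, at least half of the patterns are served.

*Proof.* Fix a pattern. Given $U_j=U$, each successive element of $W_j$ avoids $V$ with probability at least $1-1/(q-1)\ge2^{-1/2}$. So the expected number of fitting indices lies in $[2,2^{m+1}]$, and none fits with probability at most $e^{-2}$.

A uniform $(m+\ell)$-set meets a fixed $(m+\ell)$-set in at least $\ell$ points with probability at most $8^m(3/(q+2))^\ell$. Also $\binom Lm\le(e(q+2))^m$. The expected number of indices that fit but do not serve is therefore at most

$$2^{m+1}\cdot J\cdot8^m\Big(\frac3{q+2}\Big)^{(1+\gamma)m}\le4\big(288e\,(q+2)^{-\gamma}\big)^m\le\frac14$$

for large $q$. So the pattern is unserved with probability less than $2/5$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.3.* The event of Lemma 2.1 can be checked in time $2^{O(L)}=r^{O(1)}$. The setup repeats the experiment until the event holds, and then picks one serving index for each served pattern.

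*The identity.* Take variables $x_0,x_1,\dots,x_q,x_*$ and $z_0,\dots,z_q$, and let $i$ range over $[q]$. Define a bilinear map $\mathcal B(x,z)=y$ by

$$y_0=x_*z_0+\sum_ix_iz_i,\qquad y_i=x_0z_i+x_iz_0.$$

Following [CW90], for $t\ne0$ form the $q+2$ products

$$\pi_i=(x_0+tx_i)(z_0+tz_i),\quad\pi_0=\Big(x_0+t^2\sum_ix_i\Big)\Big(z_0+t^2\sum_iz_i\Big),\quad\pi_*=(x_0+t^3x_*)z_0.$$

Expanding gives

$$t^{-1}(\pi_i-\pi_*)=y_i+tx_iz_i-t^2x_*z_0,$$

$$t^{-2}\sum_i(\pi_i-\pi_*)-t^{-3}(\pi_0-\pi_*)=y_0-t\Big(qx_*z_0+\sum_ix_i\sum_iz_i\Big).$$

The left sides define a bilinear map $\mathcal B_t$. Its tensor power $\mathcal B_t^{\otimes L}$ is a polynomial in $t$ of degree at most $2L$, with constant term $\mathcal B^{\otimes L}$.

For fixed $t$, evaluating $\mathcal B_t^{\otimes L}$ takes one entrywise product and three applications of $L$-th Kronecker powers of matrices of size at most $(q+2)\times(q+2)$. Applying one Kronecker factor at a time, this costs $O(L(q+2)^L)$. Interpolating from $2L+1$ values of $t$, we evaluate $\mathcal B^{\otimes L}$ exactly in time $O(L^2(q+2)^L)$.

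*Embedding a product.* Let $F$ be a matrix whose rows are indexed by triples $(U,V,g)$, with $(U,V)$ served and $g\in[q]^{L-2m-\ell}$, and whose columns are indexed by $a\in[q]^\ell$. Let $G$ have rows indexed by $a\in[q]^\ell$ and columns by $b\in[q]^m$.

The inputs and outputs of $\mathcal B^{\otimes L}$ are indexed by strings of length $L$. For a served pattern $(U,V)$ with chosen index $j$, describe a string by its restrictions to $U$, $V$, $W_j$ and the remaining positions, in that order. Set

$$x(0,*,a,g)=F[(U,V,g),a],\qquad z(b,0,a,0)=G[a,b],$$

and set all other inputs to zero. These assignments are consistent. An $x$-string determines its pattern. The assignment to $z$ depends only on $j$, and distinct serving indices have distinct sets $U_j\cup W_j$.

We claim that $y(b,0,0,g)=(FG)[(U,V,g),b]$. At each position, a monomial of $\mathcal B^{\otimes L}$ has $(x,z,y)$-symbols of one of the four types

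$$(0,i,i),\qquad(*,0,0),\qquad(i,i,0),\qquad(i,0,i).$$

In a nonzero contribution to this output, the $x$-string has exactly $m$ stars, all in $V\cup W_j$. The $z$-string is then nonzero at the other $\ell$ positions of $V\cup W_j$. Since $j$ serves $(U,V)$, the support of the $z$-string must be $U\cup W_j$. This forces the four types on $U$, $V$, $W_j$ and the remaining positions, respectively. Summing over the symbols on $W_j$ proves the claim.

*Cost.* Let $F$ have size $n_0\times d_0$, where $d_0=q^\ell=O(r^{1+\gamma})$ and $n_0\le(q+2)^L=r^{O(1)}$. By Stirling's formula,

$$n_0d_0\ge\frac12\cdot\frac{L!}{m!\,m!\,(qm)!}\,q^{qm}=\Omega\big((q+2)^L/m\big).$$

One block product thus costs $O(n_0d_0m^3)$ and handles $q^m\ge r$ columns. After padding with zeros, the given product splits into $\lceil n/n_0\rceil\lceil d/d_0\rceil$ block products. Adding their outputs costs $O(n_0d_0)$ per block. ∎

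### 2.2 Tracking the quadratic forms

We start with the error of a single sketch.

**Lemma 2.2.** Let $\|c\|_2\le1$, let $H$ be symmetric, and let $G,G'$ be independent $d\times r$ standard Gaussian matrices. With probability at least $3/4$,

$$\big|r^{-2}(c^\top G)(G^\top HG')(G'^\top c)-c^\top Hc\big|\le\frac{4\|Hc\|_2}{\sqrt r}+\frac{4\|H\|_F}r.$$

*Proof.* The vectors $GG^\top c/r$ and $G'G'^\top c/r$ are independent. Each has mean $c$ and covariance $\Gamma=(\|c\|_2^2I+cc^\top)/r\preceq2I/r$. So the estimate is unbiased, with variance

$$2c^\top H\Gamma Hc+\operatorname{tr}(H\Gamma H\Gamma)\le4\|Hc\|_2^2/r+4\|H\|_F^2/r^2.$$

Apply Chebyshev's inequality. ∎

*Proof of Theorem 1.4.* *One query.* We first estimate all $c_i^\top Hc_i$ within $1$, for one symmetric $H$ with $\|H\|_F\le h$. Here $h$ is a positive integer known in advance.

Suppose that $h\le d$. Take $O(\log(n/\delta))$ independent pairs $G,G'$ with $r=256h$ columns. Apply Lemma 2.2 to both $H$ and $H^2$, and take medians over the pairs. Write $e_i=\|Hc_i\|_2^2=c_i^\top H^2c_i$. We have $\|H^2c_i\|_2\le h\sqrt{e_i}$ and $\|H^2\|_F\le h^2$. So with probability $1-\delta$ we obtain estimates $f_i,\tilde e_i$ that satisfy, for all $i$,

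$$|f_i-c_i^\top Hc_i|\le\frac14\sqrt{\frac{e_i}h}+\frac1{64},\qquad|\tilde e_i-e_i|\le\frac{\sqrt{he_i}}4+\frac h{64}\le\frac{e_i+h}4.$$

Flag row $i$ if $\tilde e_i>h$. An unflagged row has $e_i\le5h/3$, so $f_i$ has error less than $1$. A flagged row has $e_i\ge3h/5$. By (3), $\sum_ie_i\le nh^2/d$, so at most $2nh/d$ rows are flagged. If instead $h>d$, we skip the sketches and flag every row, which obeys the same bound.

For the flagged rows, we compute $\kappa_i^2a_i^\top(RHR^\top)a_i$ exactly. This takes one product of a matrix with at most $2nh/d$ rows by a $d\times d$ matrix. Given the vectors $G^\top c_i$ and $G'^\top c_i$, the sketched estimates take $\tilde O(1)$ products of an $n\times r$ matrix by an $r\times r$ matrix. The remaining work is $\tilde O(nh+d^\omega)$.

*All queries.* Let $\beta=\lfloor\log_2K\rfloor+1$. At time $k$, let $2^j$ be the largest power of two dividing $k$. Run the procedure above with

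$$H=\beta(Z_k-Z_{k-2^j}),\qquad h=h_k=3\beta2^j.$$

Divide its answers by $\beta$ and add them to the answers from time $k-2^j$. Each reported value accumulates at most $\beta$ errors of size at most $1/\beta$. At most $K/2^j$ times use a given $j$, so $\sum_kh_k\le3\beta^2K$.

The widths $256h_k$ do not depend on the matrices $Z_k$. We can therefore draw separate Gaussian matrices for all times in advance, with $\tilde O(K)$ columns in total. Multiplying them by $R$, then by $A$, and scaling the rows gives all sketches at once. The sketches for time $k$ are unused before time $k$. They are thus independent of $Z_1,\dots,Z_k$, so the single-query analysis applies despite the adaptivity. ∎

### 2.3 Reducing the total weight

Let $\theta=1/(C_0\log(2n/\varepsilon))$, where the constant $C_0$ is large enough that

$$\theta\le\frac14,\qquad\log\frac{600n}{\theta\varepsilon}\le\frac1{4\theta}.\tag{4}$$

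For weights $u\ge0$ with $Q(u)\succ0$, define the *slacks* $\sigma_i(u)=1-a_i^\top Q(u)^{-1}a_i$. They satisfy $\sum_iu_i\sigma_i(u)=\|u\|_1-d$. We maintain the following invariant, whose last condition is a spectral analogue of the centrality conditions in interior point methods.

**Definition 2.3.** Let $0<\eta\le23$ and $\rho=\theta\eta/300$. The weights $u$ are *$\eta$-centered* if

$$\|u\|_1\le(1+\eta)d,\qquad\sigma_i(u)\ge\rho\ \text{ for all }i,\qquad\frac{\rho d}n\sum_i\frac{a_ia_i^\top}{\sigma_i(u)}\preceq Q(u).$$

For the rest of Section 2.3, fix $\eta\in[\varepsilon,23]$ and $\eta$-centered weights $u$. Put $\sigma_i=\sigma_i(u)$ and $\mu=\theta\rho$. Note that $\rho\le1/50$ and $\mu\le\rho/4$.

Given $R$ with $R^\top Q(u)R=I$ and estimates $\tilde\sigma_i\in[\sigma_i,2\sigma_i]$, define

$$b_i=R^\top a_i,\qquad c_i=\sqrt{\rho/\tilde\sigma_i}\;b_i,\qquad t_i(X)=\frac{c_i^\top(X-I)c_i}\mu=\frac{b_i^\top(X-I)b_i}{\theta\tilde\sigma_i}.$$

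Then $\sum_iu_ib_ib_i^\top=I$ and $\|b_i\|_2^2=1-\sigma_i$. Definition 2.3 implies that the $c_i$ satisfy (3). In particular, $|t_i(X)-t_i(X')|\le\|X-X'\|_F/\mu$.

For $\alpha\in[0,1/2]$, vectors $\nu,y\in\mathbb R^n_{\ge0}$, and $X\succ0$, let

$$F_{\alpha,\nu}(X)=-\log\det X+(1-\alpha)\operatorname{tr}X+\mu\sum_i\nu_ie^{t_i(X)},$$

$$M_\alpha(y)=\Big((1-\alpha)I+\sum_iy_ic_ic_i^\top\Big)^{-1}\preceq2I.$$

The function $F_{\alpha,\nu}$ is strictly convex and has compact sublevel sets. Its unique minimizer $X$ is characterized by

$$X=M_\alpha(v),\qquad v_i=\nu_ie^{t_i(X)}.\tag{5}$$

We call $(X,v)$ the *solution* for $(\alpha,\nu)$. One phase of our algorithm is as follows.

> **Algorithm 1: Improve$(A,u,\eta)$**
>
> 1. Compute $R$ and the estimates $\tilde\sigma_i$.
> 2. Let $K=\lceil4\sqrt{\eta d}/\mu\rceil$ and $N=\lceil C_1(d/(\theta\mu))^2\log(1/\delta)\rceil$ for a large constant $C_1$. Initialize the data structure of Theorem 1.4, and set $\tilde t=0$.
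> 3. For $k=1,\dots,K$, with $\lambda_k=(k/K)^2$:
>    - (a) Let $p_i=\frac1{2n}+\frac12e^{\tilde t_i}/\sum_je^{\tilde t_j}$ for each $i$.
>    - (b) Set $\hat\nu=0$. Draw $N$ independent indices from $p$. For each draw $i$, add $30\lambda_kd/(nNp_i)$ to $\hat\nu_i$.
>    - (c) Apply Lemma 2.5 to $(\lambda_k\theta,\hat\nu)$ to obtain $y$. Let $Y_k=M_{\lambda_k\theta}(y)$.
>    - (d) Pass $Z_k=(Y_k-I)/\mu$ to the data structure, and let $\tilde t$ be its answer.
> 4. Return $u'_i=(1+3\rho)\big((1-\theta)u_i+\rho y_i/\tilde\sigma_i\big)$, using the last $y$.

Since $p_i\ge1/(2n)$, step 3(b) always gives $\|\hat\nu\|_1\le60d$.

#### 2.3.1 Solving the sampled problems

The following inequalities hold for every $\nu$, so we can use them for both the full and the sampled problems.

**Lemma 2.4.** Let $(X,v)$ be the solution for $(\alpha,\nu)$. Put $H=X-I$ and $t_i=t_i(X)$. Then

$$\tfrac12\|H\|_F^2+\mu\sum_iv_it_i\le\alpha\operatorname{tr}H,\qquad\sum_iv_i(1-t_i)\le\|\nu\|_1.\tag{6}$$

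Consequently,

$$\tfrac12\|H\|_F^2+\mu\|v\|_1\le\alpha\operatorname{tr}H+\mu\|\nu\|_1.\tag{7}$$

*Proof.* By (5), $I-X^{-1}+\sum_iv_ic_ic_i^\top=\alpha I$. Take the inner product with $H$, and use $\langle I-X^{-1},H\rangle=\operatorname{tr}(X^{-1}H^2)\ge\frac12\|H\|_F^2$. This proves the first inequality. The second follows from $(1-t)e^t\le1$. Adding $\mu$ times the second to the first gives (7). ∎

We solve the sampled problems by mirror descent, using the relative smoothness analysis of [LFN18].

**Lemma 2.5.** Suppose that $\nu$ has at most $N$ nonzero entries and $\|\nu\|_1\le60d$. Let $(X,v)$ be the solution for $(\alpha,\nu)$. In time $\tilde O(Nd^{\omega-1}/\mu)$ we can find $y\ge0$, with the same support as $\nu$, such that

$$\|y-v\|_1\le\mu/8,\qquad\|M_\alpha(y)-X\|_F\le\mu/2.$$

*Proof.* Restrict to the support of $\nu$, and form the corresponding vectors $c_i$ explicitly. For $y>0$, define

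$$g(y)=\log\det M_\alpha(y)+\sum_iy_i\|c_i\|_2^2+\mu\sum_iy_i\Big(\log\frac{y_i}{\nu_i}-1\Big).$$

With $M=M_\alpha(y)$, we have $\partial_ig(y)=\mu(\log(y_i/\nu_i)-t_i(M))$. This vanishes at $y=v$.

The Hessian of $g$ is $B+\mu\operatorname{diag}(y)^{-1}$, where $B_{ij}=(c_i^\top Mc_j)^2$ and $B\succeq0$. So $v$ minimizes $g$. Moreover, $\sum_jB_{ij}y_j\le c_i^\top Mc_i\le2$. Together with $2z_iz_j\le z_i^2y_j/y_i+z_j^2y_i/y_j$, this gives $B\preceq2\operatorname{diag}(y)^{-1}$. Hence

$$\mu D(y'\|y)\le g(y')-g(y)-\langle\nabla g(y),y'-y\rangle\le3D(y'\|y),$$

where $D(y'\|y)=\sum_i(y'_i\log(y'_i/y_i)-y'_i+y_i)$.

The update $y_i^+=y_i\exp(-\partial_ig(y)/3)$ therefore satisfies

$$\begin{aligned}0\le g(y^+)-g(v)&\le\langle\nabla g(y),y^+-v\rangle+3D(y^+\|y)-\mu D(v\|y)\\&=(3-\mu)D(v\|y)-3D(v\|y^+).\end{aligned}$$

So each update multiplies $D=D(v\|y)$ by at most $1-\mu/3$. Each update costs $O(Nd^{\omega-1})$, as $N\ge d$.

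Start at $y=\nu$. Since $\operatorname{tr}H\le d$, Lemma 2.4 bounds both $D(v\|\nu)$ and $\|v\|_1$ by $d/\mu+60d$. The inequality $D\ge\sum_i(\sqrt{v_i}-\sqrt{y_i})^2$ and Cauchy–Schwarz give $\|y-v\|_1\le D+2\sqrt{D\|v\|_1}$. Thus $O(\mu^{-1}\log(d/\mu))$ updates achieve the first claim. The second follows from

$$M_\alpha(y)-X=M_\alpha(y)\Big(\sum_i(v_i-y_i)c_ic_i^\top\Big)X,$$

whose Frobenius norm is at most $4\|y-v\|_1$. ∎

#### 2.3.2 Bounds on the path

For $\lambda\in[0,1]$, let $(X_\lambda,v^\lambda)$ be the solution for $\alpha=\lambda\theta$ and $\nu=(30\lambda d/n)\mathbf 1$. This is the path that Algorithm 1 follows. It starts at $X_0=I$.

**Lemma 2.6.** For all $\lambda,\lambda'\in[0,1]$:

- (a) $b_i^\top(X_\lambda-I)b_i\le\sigma_i/2$ for all $i$;
- (b) $\|v^\lambda\|_1\le300d/\theta$ and $\|X_\lambda-I\|_F^2\le\lambda\eta d$;
- (c) $\|X_{\lambda'}-X_\lambda\|_F\le4\sqrt{\eta d}\,|\sqrt{\lambda'}-\sqrt\lambda|$.

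*Proof.* Parts (a) and (b) are trivial at $\lambda=0$. Let $\lambda>0$, $X=X_\lambda$ and $H=X-I$.

(a) From (7) and $\operatorname{tr}H\le d$ we get $\|v^\lambda\|_1\le\lambda(d/\rho+30d)$. Hence $e^{t_i(X)}=v_i^\lambda/\nu_i\le2n/\rho$. By (4), $t_i(X)\le1/(4\theta)$. Therefore $b_i^\top Hb_i=\theta\tilde\sigma_it_i(X)\le\sigma_i/2$.

(b) Part (a) improves the trace bound to

$$\operatorname{tr}H=\sum_iu_ib_i^\top Hb_i\le\frac12\sum_iu_i\sigma_i\le\frac{\eta d}2.$$

The right side of (7) is thus at most $\lambda\theta\eta d/2+30\lambda\mu d\le\lambda\theta\eta d$. Both claims follow.

(c) The objective has the form $F_0+\lambda\Psi$, where $F_0(X)=-\log\det X+\operatorname{tr}X$ and $\Psi$ is smooth and convex. By the implicit function theorem, $X_\lambda$ has a derivative $\dot X$. Differentiating $\nabla F_0(X)+\lambda\nabla\Psi(X)=0$ gives

$$(\nabla^2F_0+\lambda\nabla^2\Psi)[\dot X]=-\nabla\Psi(X)=(I-X^{-1})/\lambda.$$

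Let $S=X^{-1/2}\dot XX^{-1/2}$. Take the inner product with $\dot X$ and drop the nonnegative term from $\nabla^2\Psi$. This yields

$$\|S\|_F^2\le\langle I-X^{-1},\dot X\rangle/\lambda=\langle H,S\rangle/\lambda.$$

By (b), $\|S\|_F\le\sqrt{\eta d/\lambda}$. Since $X\preceq2I$, we get $\|\dot X\|_F\le2\sqrt{\eta d/\lambda}$. Now integrate, using (b) for continuity at $0$. ∎

At the end of the path, the spectral condition of Definition 2.3 holds again.

**Lemma 2.7.** Let $\sigma_i^+=1-b_i^\top X_1b_i$ and $\Sigma=\frac{\rho d}n\sum_ib_ib_i^\top/\sigma_i^+$. Then $\Sigma\preceq2I$ and $\Sigma\preceq X_1^{-1}$.

*Proof.* Lemma 2.6(a) gives $\sigma_i^+\ge\sigma_i/2$. So the first claim follows from Definition 2.3.

For the second, split the rows according to $t_i=t_i(X_1)$. If $t_i\le-2$, then

$$\sigma_i^+=\sigma_i-\theta\tilde\sigma_it_i\ge(1+2\theta)\sigma_i\ge\sigma_i/(1-\theta).$$

By Definition 2.3, these rows together contribute at most $(1-\theta)I$ to $\Sigma$. If $t_i>-2$, then $v_i^1\ge30e^{-2}d/n\ge4d/n$. Such a row contributes

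$$\frac dn\cdot\frac{\tilde\sigma_i}{\sigma_i^+}\,c_ic_i^\top\preceq\frac{4d}nc_ic_i^\top\preceq v_i^1c_ic_i^\top.$$

Sum the contributions and apply (5). ∎

#### 2.3.3 Bounds on the computed weights

Next, we show that the sampling errors do not accumulate along the path.

**Lemma 2.8.** With probability $1-O(K\delta)$, Algorithm 1 has $\|Y_k-X_{\lambda_k}\|_F\le\mu$ for every $k$.

*Proof.* We prove by induction that this bound holds, and that $|\tilde t_i-t_i(Y_k)|\le1$ for all $i$ after step $k$. Both hold for $k=0$ with $Y_0=I$ and $\lambda_0=0$.

Consider step $k$. Write $(X,v)=(X_{\lambda_k},v^{\lambda_k})$ and $\alpha=\lambda_k\theta$. Lemma 2.6(c) and the choice of $K$ give $\|X-X_{\lambda_{k-1}}\|_F\le\mu$. Hence $\|X-Y_{k-1}\|_F\le2\mu$, and the estimates used in step 3(a) satisfy $|\tilde t_i-t_i(X)|\le3$. Since $v_i$ is proportional to $e^{t_i(X)}$, Lemma 2.6(b) gives

$$v_i/p_i\le2e^6\|v\|_1\le\Lambda,\qquad\text{where }\Lambda=600e^6d/\theta.$$

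Let $i_1,\dots,i_N$ be the draws. By (5),

$$\nabla F_{\alpha,\hat\nu}(X)=\frac1N\sum_{j=1}^N\frac{v_{i_j}}{p_{i_j}}c_{i_j}c_{i_j}^\top-\sum_iv_ic_ic_i^\top.$$

This is an average of independent matrices of Frobenius norm at most $\Lambda$, minus its mean. Its expected norm is at most $\Lambda/\sqrt N$. Changing one draw changes the norm by at most $2\Lambda/N$. By McDiarmid's inequality, with probability $1-\delta$ the norm is at most

$$\Lambda\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt N\le\mu/8.$$

On the convex set of positive definite matrices bounded by $2I$, the function $-\log\det$ is $\frac14$-strongly convex in the Frobenius norm, and hence so is $F_{\alpha,\hat\nu}$. This set contains both $X$ and the minimizer of $F_{\alpha,\hat\nu}$, which is therefore within $\mu/2$ of $X$. Lemma 2.5 now gives $\|Y_k-X\|_F\le\mu$.

Finally, $\|Y_k-Y_{k-1}\|_F\le3\mu$. So $Z_k$ is a valid input for Theorem 1.4, which supplies the new estimates. ∎

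**Lemma 2.9.** On the event of Lemma 2.8, the output $u'$ is $(1-\theta/2)\eta$-centered.

*Proof.* *Total weight.* Let $(I+H,\hat v)$ be the exact solution of the last sampled problem $(\theta,\hat\nu)$. Put $t_i=t_i(I+H)$ and $\hat w_i=\rho\hat v_i/\tilde\sigma_i$. Taking the trace of $M_\theta(\hat v)^{-1}(I+H)=I$ gives

$$d=(1-\theta)(d+\operatorname{tr}H)+\sum_i\hat w_i(1-\sigma_i)+\theta\rho\sum_i\hat v_it_i.$$

We have $\hat w_i\sigma_i\le\rho\hat v_i$. The first inequality in (6) gives $\operatorname{tr}H\ge\rho\sum_i\hat v_it_i$. Substituting these, and then using the second inequality in (6),

$$\|\hat w\|_1\le\theta d+\rho\sum_i\hat v_i(1-t_i)\le\theta d+60\rho d.$$

Since $\rho/\tilde\sigma_i\le1$, replacing $\hat v$ by $y$ adds at most $\mu/8\le\rho d$. Using $1+(1-\theta)\eta+61\rho\le24$, we conclude that

$$\frac{\|u'\|_1}d\le(1+3\rho)\big(1+(1-\theta)\eta+61\rho\big)\le1+(1-\theta)\eta+133\rho\le1+\Big(1-\frac\theta2\Big)\eta.$$

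We verify the other two conditions with the current $\rho$. They then also hold with the smaller value of $\rho$ that belongs to $(1-\theta/2)\eta$.

*Slacks.* We have $R^\top Q(u')R=(1+3\rho)Y_K^{-1}$ and $Y_K\preceq X_1+\mu I$. Since $0<\sigma_i^+\le1$,

$$\sigma_i(u')=1-\frac{b_i^\top Y_Kb_i}{1+3\rho}\ge\frac{\sigma_i^++2\rho}{1+3\rho}\ge\max\Big\{\rho,\frac{\sigma_i^+}{1+\rho}\Big\}.$$

*Spectral condition.* By Lemma 2.7,

$$\Sigma^{1/2}Y_K\Sigma^{1/2}\preceq\Sigma^{1/2}X_1\Sigma^{1/2}+\mu\Sigma\preceq(1+2\mu)I.$$

So $\Sigma\preceq(1+\rho)Y_K^{-1}$, and therefore

$$\frac{\rho d}n\sum_i\frac{b_ib_i^\top}{\sigma_i(u')}\preceq(1+\rho)\Sigma\preceq(1+\rho)^2Y_K^{-1}\preceq R^\top Q(u')R.\qquad∎$$

### 2.4 Full algorithm

The full algorithm starts from a constant factor approximation and applies Algorithm 1 repeatedly.

> **Algorithm 2: JohnEllipsoid$(A,\varepsilon)$**
>
> 1. Let $u$ be the weights from Lemma 2.11, and let $\eta=23$.
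> 2. While $\eta>\varepsilon$, set $u\gets\text{Improve}(A,u,\eta)$ and then $\eta\gets(1-\theta/2)\eta$.
> 3. Return $w=du/\|u\|_1$ and $Q(w)$.

We use three standard facts.

**Theorem 2.10.** Each of the following holds with probability at least $1-\delta$.

- (a) [DMMW12, CW13] For any $n\times d$ matrix with leverage scores $\tau_i$, an algorithm running in time $O((nd+d^3)\,\mathrm{polylog}(n/\delta))$ returns estimates in $[\tau_i,2\tau_i]$ for all $i$.
- (b) [Tro12] A sum of independent positive semidefinite $d\times d$ matrices, with expected sum $I$ and individual norms at most $1/(8\log(d/\delta))$, is $\succeq I/2$.
- (c) [JL84] For $n$ fixed vectors $b_i$, a number $\zeta\in(0,1)$, and a standard Gaussian matrix $G$ with a suitable number $r=O(\zeta^{-2}\log(n/\delta))$ of columns, $\|G^\top b_i\|_2^2/r$ lies in $[1-\zeta,1+\zeta]\cdot\|b_i\|_2^2$ for all $i$.

**Lemma 2.11.** In time $\tilde O(nd+d^3)$, with probability $1-\tilde O(\delta)$, we can find $23$-centered weights with $\tilde O(d)$ nonzero entries.

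*Proof.* We run the iteration of [CCLY19] at constant accuracy. Write $f_i(w)=a_i^\top Q(w)^{-1}a_i$ and $T=\lceil\log_2(2n/d)\rceil$. Start from $w^{(0)}=(d/n)\mathbf 1$, and use Theorem 2.10(a) to compute

$$w_i^{(j+1)}\in[1,2]\cdot w_i^{(j)}f_i(w^{(j)}).$$

Leverage scores are at most $1$ and sum to $d$. So every iterate has total weight at most $2d$, and

$$\prod_{j<T}f_i(w^{(j)})\le w_i^{(T)}/w_i^{(0)}\le2^T.$$

The function $1/f_i(w)=\min\{x^\top Q(w)x:a_i^\top x=1\}$ is concave and nondecreasing in $w$. By the AM–GM inequality, the weights

$$\bar w=\frac dn\mathbf 1+\frac1T\sum_{j<T}w^{(j)}$$

satisfy $f_i(\bar w)\le2$ for all $i$. Also $\|\bar w\|_1\le3d$.

Draw $N_0=\lceil48d\log(d/\delta)\rceil$ indices with probabilities proportional to $\bar w$. Form $u$ by giving each draw weight $8\|\bar w\|_1/N_0$. After normalizing by $8Q(\bar w)$, each draw contributes a matrix of norm at most $6d/N_0$. Theorem 2.10(b) then gives $Q(u)\succeq4Q(\bar w)$.

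Thus $\|u\|_1\le24d$ and $\sigma_i(u)\ge1/2\ge\rho$. Finally,

$$\frac{\rho d}n\sum_i\frac{a_ia_i^\top}{\sigma_i(u)}\preceq\frac dnA^\top A\preceq Q(u).\qquad∎$$

We can now prove the main results.

*Proof of Theorems 1.1 and 1.2.* *Correctness.* By Lemmas 2.11 and 2.9, the weights $u$ are $\eta$-centered at every test of the loop. At termination, $\|u\|_1\le(1+\varepsilon)d$ and all slacks are positive. The rescaled weights therefore satisfy (1).

There are $O(\theta^{-1}\log(23/\varepsilon))=\tilde O(1)$ phases. Each has $\eta>\varepsilon$, so

$$1/\rho\le1/\mu=\tilde O(1/\varepsilon),\qquad K=\tilde O(\sqrt{d/\varepsilon}),\qquad N=\tilde O(d^2/\varepsilon^2).$$

The total failure probability is $\tilde O(\delta\sqrt{d/\varepsilon})\le1/\mathrm{poly}(n)$.

*Cost of a phase.* Each phase adds at most $N$ indices to the support of $u$. So $Q(u)$ can be formed in time $\tilde O(Nd^{\omega-1})$, and a Cholesky factorization gives $R$ in time $O(d^3)$.

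To obtain $\tilde\sigma_i$, estimate $\sigma_i=1-\|b_i\|_2^2$ within $\rho/2$ and add $\rho/2$. The result lies in $[\sigma_i,2\sigma_i]$ because $\sigma_i\ge\rho$. For the estimate, we either compute $AR$ or apply Theorem 2.10(c), whichever needs fewer columns. This multiplies $A$ by a matrix with $\tilde O(\min\{d,\varepsilon^{-2}\})$ columns.

Over all $K$ steps, sampling costs $\tilde O(K(n+N))$. Solving the sampled problems costs

$$\tilde O(KNd^{\omega-1}/\mu)=\tilde O(d^{\omega+3/2}\varepsilon^{-7/2}).$$

Including the initialization and the data structure, the whole algorithm consists of:

1. $\tilde O(1)$ products of $A$ with $d\times s$ matrices;
2. the products (B) of Theorem 1.4, in each of $\tilde O(1)$ phases;
3. $\tilde O(nd+ns+d^{\omega+3/2}\varepsilon^{-7/2})$ further operations.

*Theorem 1.2.* Item 1 costs $\tilde O(T_s)$. Cut into square blocks, each product in item 2 costs $O(nh_kd^{\omega-2}+d^\omega)$. Summing with $\sum_kh_k=\tilde O(K)$ gives the stated bound.

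*Theorem 1.1.* Apply Theorem 1.3 with $\gamma/2$. Item 1 costs $\tilde O(nd+ns^{1+\gamma/2}+\mathrm{poly}(d/\varepsilon))$. Each product in item 2 costs $\tilde O(nh_kd^{\gamma/2}+\mathrm{poly}(d))$. These sum to

$$\tilde O\big(n\sqrt{d/\varepsilon}\;d^{\gamma/2}+\mathrm{poly}(d/\varepsilon)\big).$$

Since $\sqrt d\le\sqrt{d/\varepsilon}\le s$, the first term is $\tilde O(ns^{1+\gamma})$. ∎

## 3 Future directions

For sufficiently tall dense matrices and $\varepsilon\ge d^{-0.49}$, our running time matches the input size up to logarithmic factors. Our sketches are dense, however, so the input sparsity question of [WY24] is not settled here.

**Question 3.1.** Can (1) be achieved in time $\tilde O(\mathrm{nnz}(A)+n\,\mathrm{poly}(1/\varepsilon)+\mathrm{poly}(d/\varepsilon))$?

When $\varepsilon<1/d$, the number of steps on our path exceeds $d$, and the leading term begins to grow with $1/\varepsilon$ again.

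**Question 3.2.** For each $\gamma>0$, is there an algorithm with running time $(nd^{1+\gamma}+\mathrm{poly}(d))\,\mathrm{polylog}(n/\varepsilon)$?

Finally, we have counted exact real operations and have not analyzed numerical precision.

**Question 3.3.** Does the bound of Theorem 1.1 hold for bit operations, up to factors depending on the input precision and the logarithm of the condition number?
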